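# Complexity of a variable metric Dai–Yuan method and the dimension of nonsmoothness

Claude

*Autonomous unpublished manuscript*

**Summary.** This paper combines the Dai–Yuan conjugate gradient recurrence with gradient clipping, rank-one changes of metric and restarts. Firstly, the metric is shown to have a self-adjusting property that requires a Wolfe-type curvature condition but no convexity. Secondly, with a suitable restart period, the method minimizes any convex function on $R^n$ with bounded level sets to accuracy $\varepsilon$ in $O(n^2\log(1/\varepsilon))$ evaluations. If the function also grows quadratically with modulus $\mu$ and is $L$-smooth along an unknown subspace of codimension $r$, the bound is $O((1+r^2+L/\mu)\log(1/\varepsilon))$, independently of $n$. Other problem data enter only through the logarithm. A linear rate is also proved for weakly convex functions with quadratic growth and a Polyak–Łojasiewicz inequality. Thirdly, steps of any descent method may be inserted at the restarts. This yields a slightly slower version that needs no knowledge of $r$, $L$ or $\mu$.

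*Mathematics Subject Classification:* 65K05, 90C25, 90C30

## 1. Introduction

This paper is concerned with the unconstrained problem

$$(1.1)\quad \min f(x),\quad x\in R^n,$$

where $f$ need not be differentiable. One evaluation returns the value of $f$ and one subgradient at a given point. We write $f^*$ for the minimum value and $x^*$ for a minimizer.

For smooth $f$, a conjugate gradient method sets $x_{k+1}=x_k+\alpha_kd_k$ and $d_k=-g_k+\beta_kd_{k-1}$, where $g_k=\nabla f(x_k)$. Dai and Yuan [6] chose $\beta_k=\|g_k\|^2/d_{k-1}^T(g_k-g_{k-1})$ and proved global convergence under the Wolfe conditions

$$(1.2)\quad f(x_{k+1})\le f(x_k)+\delta\alpha_kg_k^Td_k,\qquad g_{k+1}^Td_k\ge\sigma g_k^Td_k,$$

with $0<\delta<\sigma<1$. From an identity for $\|d_k\|^2/(g_k^Td_k)^2$, Dai [5] deduced that this method adjusts itself without convexity, tolerates many line searches, and can restart other methods. He also considered the rescaled recurrence

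$$(1.3)\quad d_k=d_{k-1}-\frac{d_{k-1}^T(g_k-g_{k-1})}{\|g_k\|^2}\,g_k,$$

which keeps $g_k^Td_k$ constant. The results of [5] do not address the rate of convergence.

On quadratics, a main attraction of conjugate gradients is that $r$ large eigenvalues cost only $r$ extra iterations, however large they are [1]. We seek a nonlinear counterpart in which $f$ may even be nonsmooth in the $r$ exceptional directions. Our condition is that, for some subspace $V$ of dimension $r$ that the method does not know,

$$(1.4)\quad \operatorname{dist}(g,V)^2\le 2L\,(f(x)-f^*)\quad\text{for all }x\text{ and all }g\in\partial f(x).$$

This holds if $f(x+w)\le f(x)+g^Tw+L\|w\|^2/2$ for all $w\perp V$, as one sees by minimizing over $w$. An example is $f(x)=\varphi(x)+\psi(Qx)$, where $\nabla\varphi$ is $L$-Lipschitz, $Q$ has rank $r$, and $\psi$ is an arbitrary finite convex function. Every $f$ satisfies (1.4) with $r=n$ and $L=0$. We shall also use the growth condition

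$$(1.5)\quad f(x)-f^*\ge\tfrac{\mu}{2}\|x-x^*\|^2 .$$

Existing rates for nonlinear conjugate gradient methods [7, 10] depend on a Lipschitz constant for the whole gradient. The BFGS method often appears to converge linearly on nonsmooth problems [12], but it can fail on convex ones [19]. The ellipsoid method needs $O(n^2\log(1/\varepsilon))$ evaluations [13, 16], and the best cutting plane methods are essentially linear in $n$ [17]. Such methods have been combined with line searches [2] and with dimension-free sublinear bounds [15], but their linear rates still depend on $n$. Davis and Jiang [8] obtain a local, dimension-free bound $O(\log^3(1/\varepsilon))$ under quadratic growth and a smooth active manifold. Linear rates are known for functions with finitely many smooth pieces [9, 20], at a cost that grows with the number of pieces.

In this paper we first put (1.3) into a variable metric and prove that the metric adjusts itself. We then show that the resulting method needs

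$$(1.6)\quad O\big((1+r^2+L/\mu)\log(1/\varepsilon)\big)$$

evaluations for convex functions satisfying (1.4) and (1.5). The bound is global, and it requires neither an active manifold nor finitely many pieces. To our knowledge, no black-box method was known to have a linear rate independent of $n$ on this class. When $r=n$, boundedness of the level sets can replace (1.5). The same theorem covers a class of nonconvex functions. Finally, we show that the method can be interleaved with any descent method, and we use this to remove the need to know the constants.

Several ingredients come from earlier work. Conjugate subgradients and null steps go back to Wolfe [18], and space dilation to Shor [16]. Krutikov and his coauthors [11] construct directions by projecting onto equations that prescribe the slope, also in variable metrics. The idea that a short combination of normalized constraints justifies a change of metric is used in rescaling algorithms for conic feasibility [4]. Determinant arguments are standard for quasi-Newton methods [3]. What we add is the control of the metric while the iterate moves, together with a threshold and a forgetting rule that confine the determinant argument to the unknown subspace $V$.

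## 2. Self-adjusting property

For a positive definite matrix $B$, let $\|v\|_B=(v^TBv)^{1/2}$. We always write $H_k=B_k^{-1}$. The iterations between two restarts form a *cycle*.

**Algorithm 2.1 (one cycle)** The data are a point $x_1$, a vector $g_1$, a matrix $B_1\succeq I$, a threshold $\Gamma>0$ and an integer $m\ge4$. Put $d_0=0$. For $k=1,\dots,m^2$, do the following.

*Step 1.* Compute

$$(2.1)\quad v_k=\frac{g_k}{\max\{\Gamma,\|g_k\|_{H_k}\}},\qquad w_k=\frac1{\|v_k\|_{H_k}^2}\in[1,\infty].$$

If $w_1+\dots+w_k>2m^2$, stop.

*Step 2.* Put $t_k=v_k^Td_{k-1}$ and

$$(2.2)\quad d_k=d_{k-1}-(1+t_k)w_kH_kv_k,\qquad B_{k+1}=B_k+\frac{v_kv_k^T}{4m}.$$

*Step 3.* Obtain from a line search a point $x_{k+1}$ and a vector $g_{k+1}$ such that

$$(2.3)\quad g_{k+1}^Td_k\ge-\Gamma/2 .$$

The cycle is called *short* if it stops in Step 1, and *full* otherwise. We denote by $N$ the number of completed iterations. Thus $N=m^2$ in a full cycle and $0\le N<m^2$ in a short one. An index $k$ is *clipped* if $\|g_k\|_{H_k}>\Gamma$, in which case $w_k=1$.

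By (2.2) we have $v_k^Td_k=-1$. Hence $1+t_k=d_{k-1}^T(v_k-v_{k-1})$ for $k\ge2$, so (2.2) is the recurrence (1.3) for the vectors $v_k$ in the metric $H_k$. On a strictly convex quadratic with exact line searches, a cycle coincides with the linear conjugate gradient method preconditioned by $H_1$ until the first clipping. Indeed, the gradients are then $H_1$-orthogonal, which gives $H_kg_k=H_1g_k$.

No objective function appears in the rest of this section. The points $x_k$ and vectors $g_k$ are arbitrary, subject only to (2.3). We define

$$(2.4)\quad b_k=(1+t_k)w_k+\frac1{4m},\qquad \ell=\sum_{k=1}^N\|x_{k+1}-x_k\|_{B_{k+1}} .$$

The first lemma adapts the identity of [5], and the use made there of the nonnegativity of its left side.

**Lemma 2.2** *For $k\le N$ we have $b_k\ge w_k/2$ and $\|d_k\|_{B_{k+1}}\le2m$. For $k<N$ we also have $\|d_k\|_{B_{k+2}}\le2m$. Moreover $\sum_{k\le N}b_k\le5m^2$.*

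*Proof.* Condition (2.3) and $d_0=0$ give $t_k\ge-1/2$, and so $b_k\ge w_k/2$. Expanding (2.2) and using $v_k^Td_k=-1$, we find

$$(2.5)\quad \|d_k\|_{B_{k+1}}^2=\|d_{k-1}\|_{B_k}^2+w_k(1-t_k^2)+\frac1{4m}.$$

Summation gives

$$(2.6)\quad \|d_k\|_{B_{k+1}}^2+\sum_{i\le k}w_it_i^2\le2m^2+\frac m4 .$$

Since $B_{k+2}\preceq(1+\frac1{4m})B_{k+1}$, both bounds on $d_k$ follow. Finally $1+t_k\le(3+t_k^2)/2$, so (2.6) yields $\sum b_k\le4m^2+3m/8\le5m^2$. $\square$

During one cycle the determinant of $B_k$ may grow exponentially in $m$. The next theorem shows that the distance to a point lying downhill from all the iterates nevertheless grows by at most a constant factor, apart from a multiple of the path length.

**Theorem 2.3** *Let $u\in R^n$, $\rho=\|x_1-u\|_{B_1}$ and $\eta\ge0$.*

*(a) If $g_k^T(x_k-u)\ge-\eta$ for all $k\le N$, then*

$$(2.7)\quad \|x_{N+1}-u\|_{B_{N+1}}\le2\rho+3\ell+5m\eta/\Gamma .$$

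*(b) If the cycle is short and $g_k^T(x_k-u)\ge\eta$ for all $k\le N+1$, then*

$$(2.8)\quad m\eta/\Gamma\le16\rho+32\ell .$$

*Proof.* Put $h_k=v_k^T(x_k-u)$, $\rho_k=\|x_k-u\|_{B_k}$ and $M=\rho_{N+1}$. Since $|h_k|\le\rho_k$, we have

$$\|x_k-u\|_{B_{k+1}}^2=\rho_k^2+\frac{h_k^2}{4m}\le\Big(\rho_k+\frac{|h_k|}{8m}\Big)^2 .$$

The triangle inequality then gives

$$(2.9)\quad M\le\rho+\ell+\frac1{8m}\sum_{k\le N}|h_k| .$$

Let $P_k=d_k^TB_{k+1}(u-x_{k+1})$, so that $P_0=0$. By (2.2), $B_{k+1}d_k=B_kd_{k-1}-b_kv_k$. Hence

$$P_k=P_{k-1}+b_kh_k-d_k^TB_{k+1}(x_{k+1}-x_k).$$

Summing over $k$ and applying Lemma 2.2, we obtain

$$(2.10)\quad \sum_{k\le N}b_kh_k\le2m(M+\ell).$$

In case (a), $h_k\ge-\eta/\Gamma$, and so $|h_k|\le h_k+2\eta/\Gamma$. Since $b_k\ge1/2$ and $\sum b_k\le5m^2$, it follows that

$$\sum_{k\le N}|h_k|\le2\sum_{k\le N}b_k|h_k|\le4m(M+\ell)+20m^2\eta/\Gamma .$$

Substitution into (2.9) proves (2.7).

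In case (b), all $h_k$ are nonnegative, so (a) gives $M\le2\rho+3\ell$. At an unclipped index we have $h_k\ge\eta/\Gamma$. The clipped indices contribute at most $m^2$ to $w_1+\dots+w_{N+1}$, so the unclipped ones contribute more than $m^2$.

If the unclipped indices $k\le N$ contribute at least $m^2/2$, then (2.10) gives $m^2\eta/(4\Gamma)\le2m(2\rho+4\ell)$, which is (2.8). Otherwise $N+1$ is unclipped and $w_{N+1}>m^2/2$. Then $\eta/\Gamma\le h_{N+1}\le\sqrt2M/m$, and (2.8) follows again. $\square$

A full cycle makes progress of a different kind. Let the columns of $Z$ be an orthonormal basis of a subspace $V$, and define

$$(2.11)\quad \Phi(B)=-\log\det(Z^TB^{-1}Z),$$

with $\Phi=0$ if $V=\{0\}$.

**Theorem 2.4** *In every cycle $\Phi(B_{N+1})\ge\Phi(B_1)$. If the cycle is full and $\operatorname{dist}(v_k,V)\le1/2$ for all $k\le N$, then*

$$(2.12)\quad \Phi(B_{N+1})\ge\Phi(B_1)+m/20 .$$

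*Proof.* We have $H_{k+1}=H_k-H_kv_kv_k^TH_k/(4m+w_k^{-1})$. Let $a_k$ be the squared $H_k$-norm of the $H_k$-orthogonal projection of $v_k$ onto $V$. The determinant formula for a rank-one change gives

$$\Phi(B_{k+1})-\Phi(B_k)=-\log\Big(1-\frac{a_k}{4m+w_k^{-1}}\Big)\ge\frac{a_k}{5m}\ge0 .$$

As $H_k\preceq I$, we have $a_k\ge w_k^{-1}-\operatorname{dist}(v_k,V)^2$. In a full cycle, the Cauchy–Schwarz inequality gives $\sum w_k^{-1}\ge m^4/\sum w_k\ge m^2/2$. Under the hypothesis of (2.12), therefore, $\sum a_k\ge m^2/4$, which proves (2.12). $\square$

## 3. Global convergence rates

We now join the cycles together. To include weakly convex functions we allow a parameter $\nu\ge0$ and write

$$F_z(x)=f(x)+\frac\nu2\|x-z\|^2 .$$

For convex $f$ we take $\nu=0$.

**Algorithm 3.1** Choose $z_1$, $\Gamma_1>0$, $m\ge4$ and $K\ge64$, and put $B^{(1)}=I$. For $j=1,2,\dots$, do the following.

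*Step 1.* Run one cycle with $x_1=z_j$, $B_1=B^{(j)}$, $\Gamma=\Gamma_j$ and $g_k\in\partial F_{z_j}(x_k)$.

*Step 2.* Put $\Gamma_{j+1}=2\Gamma_j$ if the cycle was full, and $\Gamma_{j+1}=\Gamma_j/2$ if it was short.

*Step 3.* Form $B^{(j+1)}$ from $B_{N+1}$ by replacing each eigenvalue $\lambda$ with $\max\{1,\lambda/K^2\}$.

*Step 4.* Let $z_{j+1}$ be any point at which $f$ does not exceed any value of $f$ computed in the cycle.

Step 3 ensures that $B^{(j+1)}\succeq I$ and

$$(3.1)\quad K^{-2}B_{N+1}\preceq B^{(j+1)}\preceq I+K^{-2}B_{N+1}.$$

It also limits the memory. A cycle raises $\log\det B$ by at most $m/4$, and each eigenvalue that stays above one in Step 3 lowers it by $2\log K$. The rank of $B^{(j)}-I$, averaged over the cycles, is therefore at most $m/(8\log K)$.

Let $\mathcal L(\Delta)=\{x:f(x)\le f^*+\Delta\}$. Fix $\bar\Delta\ge f(z_1)-f^*$ and an accuracy $\varepsilon\in(0,\bar\Delta)$.

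**Assumption 3.2** The function $f+\frac\nu2\|\cdot\|^2$ is finite and convex. The set $\mathcal L(\bar\Delta)$ is bounded, and $G$ bounds the norms of the subgradients of $f$ on it. There are a nondecreasing function $E$, a subspace $V$ of dimension $r$, and constants $\chi,\xi\ge0$ and $\theta\in(0,1]$ such that, for every $\Delta\in[\varepsilon,\bar\Delta]$:

(i) the diameter of $\mathcal L(\Delta)$ is at most $E(\Delta)$;

(ii) $\operatorname{dist}(g,V)\le\chi\max\{\Delta,f(x)-f^*\}/E(\Delta)$ for all $x$ and all $g\in\partial f(x)$;

(iii) $\nu E(\Delta)^2\le2\xi\Delta$, and $\min F_z\le f(z)-\theta\Delta$ whenever $f(z)-f^*=\Delta$.

For convex $f$ and $\nu=0$, part (iii) holds with $\xi=0$ and $\theta=1$.

We next state a general condition on the line search. Let $\Delta_j=f(z_j)-f^*$, and let $\ell_j$ be the length (2.4) of cycle $j$. We require a constant $A\ge1$ and tolerances $e_j\ge0$ such that, with $s_j=\Delta_j-\Delta_{j+1}+e_j$,

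$$(3.2)\quad \ell_j\le\frac{Ams_j}{\Gamma_j},\qquad e_{j+1}\le\frac{s_j}8,$$

and such that the points of cycle $j$ satisfy

$$(3.3)\quad F_{z_j}(x_k)\le f(z_j)+\|g_k\|_{H_k}\,s_j/\Gamma_j .$$

Line searches with these properties are given after the theorem. With $\bar E=E(\bar\Delta)$, the logarithmic factor in our bounds is

$$(3.4)\quad \Theta=\log\frac{G\bar E}{\varepsilon}+\log\Big(1+\frac{e_1}{\varepsilon}\Big)+\Big|\log\frac{\Gamma_1}G\Big|+\log m .$$

**Theorem 3.3** *Suppose that Assumption 3.2 holds, that the line search satisfies (2.3), (3.2) and (3.3), and that*

$$(3.5)\quad K\ge2^{16}\xi/\theta,\qquad m\ge160\,r\log K,\qquad m\ge2^{13}(\chi+2\sqrt\xi)/\theta .$$

*Then Algorithm 3.1 reaches $\Delta_j\le\varepsilon$ within $CA\Theta/\theta$ cycles, and hence within $CAm^2\Theta/\theta$ iterations, where $C$ is an absolute constant.*

*Proof.* Suppose that $\Delta_{J+1}>\varepsilon$. We bound $J$. For $\Delta\le\bar\Delta$, the set $\mathcal L(\Delta)$ contains the ball of radius $\Delta/G$ about $x^*$. In particular $E(\Delta)\ge2\Delta/G$ on $[\varepsilon,\bar\Delta]$, and $\Theta\ge1$.

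Let $E_j=E(\Delta_j)$, and let $R_j$ be the diameter of $\mathcal L(\Delta_j)$ in the norm of $B^{(j)}$. Put $c=\theta/256$ and

$$D_j=\frac{m\Delta_j}{\Gamma_j},\qquad S_j=\frac{Ame_j}{\Gamma_j},\qquad U_j=R_j+cD_j+S_j .$$

Also put $\omega_j=1-\Delta_{j+1}/\Delta_j$ and $\lambda_j=A\omega_jD_j+S_j=Ams_j/\Gamma_j$. By (3.2) and $\Gamma_{j+1}\ge\Gamma_j/2$,

$$(3.6)\quad \ell_j\le\lambda_j,\qquad S_{j+1}\le\lambda_j/4 .$$

We first derive a recurrence for $U_j$. Fix $j\le J$ and write $F=F_{z_j}$. If $u\in\mathcal L(\Delta_{j+1})$, then $f(u)\le f(x_k)$ by Step 4. Convexity of $F$ and Assumption 3.2 give

$$g_k^T(x_k-u)\ge F(x_k)-F(u)\ge-\tfrac\nu2\|u-z_j\|^2\ge-\xi\Delta_j .$$

By Theorem 2.3(a), the diameter of $\mathcal L(\Delta_{j+1})$ in the norm of $B_{N+1}$ is at most $4R_j+6\lambda_j+10\xi D_j$. From (3.1), (3.5) and $K\ge64$ we get

$$(3.7)\quad R_{j+1}\le E_{j+1}+\tfrac1{16}R_j+\tfrac3{32}\lambda_j+\tfrac1{16}cD_j .$$

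If the cycle is full, then $D_{j+1}\le D_j/2$. If it is short, let $u$ minimize $F$. Then $u\in\mathcal L(\Delta_j)$ and

$$g_k^T(x_k-u)\ge F(x_k)-F(u)\ge(\theta-\omega_j)\Delta_j .$$

Thus $(\theta-\omega_j)D_j\le16R_j+32\lambda_j$, by Theorem 2.3(b) if $\omega_j\le\theta$ and trivially otherwise. Since $\omega_jD_j\le\lambda_j$, we have $\theta D_j\le16R_j+33\lambda_j$. Also $D_{j+1}\le2D_j$. For either type of cycle, therefore,

$$(3.8)\quad cD_{j+1}\le\tfrac12cD_j+\tfrac18R_j+\tfrac{33}{128}\lambda_j .$$

Adding (3.7), (3.8) and the second part of (3.6), we obtain

$$(3.9)\quad U_{j+1}\le E_{j+1}+\tfrac58(R_j+cD_j+\lambda_j)\le E_{j+1}+\tfrac58(1+A\omega_j/c)\,U_j .$$

Call cycle $j$ *adjusted* if $U_j<8E_j$. We show that few cycles are not adjusted. Let

$$Y_j=\max\{6,U_j/E_j\},\qquad \pi_j=A\omega_j/c+\log(E_j/E_{j+1})\ge0 .$$

By (3.9), $U_{j+1}/E_{j+1}\le1+\frac58\exp(\pi_j)U_j/E_j$. Hence $Y_{j+1}\le\exp(\pi_j)Y_j$ for an adjusted cycle, and $Y_{j+1}\le\frac34\exp(\pi_j)Y_j$ for any other.

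Because $\omega_j\le\log(\Delta_j/\Delta_{j+1})$, we have

$$\sum_{j\le J}\pi_j\le(1+A/c)\log(G\bar E/\varepsilon).$$

Since $R_1\le E_1$ and $E_1\ge\Delta_1/G>\varepsilon/G$, we also have $Y_1\le6+Am(G/\Gamma_1)(1+e_1/\varepsilon)$. If $J_0$ of the first $J$ cycles are not adjusted, it follows that

$$(3.10)\quad J_0\log\tfrac43+\log Y_{J+1}\le\log Y_1+\sum_{j\le J}\pi_j=O(A\Theta/\theta).$$

We next show that in an adjusted cycle all $v_k$ lie near $V$. For any $x$, Assumption 3.2(iii) gives

$$\nu\|x-z_j\|\le\sqrt{2\nu(F(x)-f^*)}\le2\sqrt\xi\,\max\{\Delta_j,F(x)-f^*\}/E_j .$$

Let $\chi'=\chi+2\sqrt\xi$. Since $\partial F(x)=\partial f(x)+\nu(x-z_j)$, Assumption 3.2(ii) and (3.3) yield

$$\operatorname{dist}(g_k,V)\le\frac{\chi'}{E_j}\Big(\Delta_j+\|g_k\|_{H_k}\frac{s_j}{\Gamma_j}\Big).$$

Dividing by $\max\{\Gamma_j,\|g_k\|_{H_k}\}$ and using (3.5), we find that in an adjusted cycle

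$$(3.11)\quad \operatorname{dist}(v_k,V)\le\frac{\chi'(\Delta_j+s_j)}{E_j\Gamma_j}\le\frac{\chi'(2D_j+S_j)}{mE_j}\le\frac{16\chi'}{cm}\le\frac12 .$$

Let $J_1$ of the first $J$ cycles be both adjusted and full. By Theorem 2.4, each of them raises $\Phi$ by at least $m/20$, and no cycle lowers it. By (3.1), Step 3 lowers $\Phi$ by at most $2r\log K$.

The set $\mathcal L(\Delta_{J+1})$ contains a ball of radius $\varepsilon/G$, and $R_{J+1}\le Y_{J+1}\bar E$. Hence the eigenvalues of $B^{(J+1)}$ are at most $(Y_{J+1}G\bar E/\varepsilon)^2$. As $\Phi(I)=0$, we conclude that

$$\frac{mJ_1}{20}\le2rJ\log K+2r\log\frac{Y_{J+1}G\bar E}\varepsilon .$$

By (3.5) and (3.10), this gives

$$(3.12)\quad J_1\le J/4+O(A\Theta/\theta).$$

It remains to count the short cycles. Their number minus the number of full cycles equals $\log_2(\Gamma_1/\Gamma_{J+1})$, and

$$\frac{\Gamma_1}{\Gamma_{J+1}}=\frac{\Gamma_1D_{J+1}}{m\Delta_{J+1}}\le\frac{\Gamma_1}{G}\cdot\frac{G\bar E}{\varepsilon}\cdot\frac{Y_{J+1}}{c}.$$

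The logarithm of the right side is $O(A\Theta/\theta)$. There are at most $J_0+J_1$ full cycles, so

$$J\le2J_0+2J_1+O(A\Theta/\theta)\le J/2+O(A\Theta/\theta).$$

This proves the theorem. $\square$

We now describe line searches to which the theorem applies, writing $F=F_{z_j}$ and $\Gamma=\Gamma_j$.

The *Wolfe-type search* takes any $x_{k+1}=x_k+\alpha_kd_k$ with $\alpha_k\ge0$, and any $g_{k+1}\in\partial F(x_{k+1})$, that satisfy (2.3) and

$$(3.13)\quad F(x_{k+1})\le F(x_k)-\delta\alpha_k\Gamma,$$

where $0<\delta<1/2$. Such a pair is obtained by minimizing $F(x_k+\alpha d_k)+\delta\alpha\Gamma$ over $\alpha\ge0$. At an unclipped index $g_k^Td_k=-\Gamma$, so these are the conditions (1.2) with $\sigma=1/2$. By Lemma 2.2, $\ell_j\le2m\sum\alpha_k$. Thus (3.2) and (3.3) hold with $A=2/\delta$ and $e_j=0$.

At a kink, this search may need a particular subgradient. The *null step search* works with whichever subgradient is returned, and its cost can be bounded. It keeps a base point $y$, equal to $z_j$ at the start of cycle $j$, and a number $\Lambda>0$. The initial value $e_1$ of $\Lambda$ is arbitrary, and $\Lambda$ is divided by 8 after each cycle. Given $d_k$, the search evaluates $F$ at

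$$(3.14)\quad \tilde y=y+\frac{2\Lambda}{m^2\Gamma}\,d_k .$$

If $F(\tilde y)\le F(y)-\Lambda/m^2$, the trial succeeds. In that case $y$ is replaced by $\tilde y$, $\Lambda$ is multiplied by $1+m^{-2}$, and another trial is made. Otherwise the search leaves $y$ unchanged and returns $x_{k+1}=\tilde y$ with any $g_{k+1}\in\partial F(\tilde y)$.

**Lemma 3.4** *Under Assumption 3.2, the null step search terminates and satisfies (2.3), (3.2) and (3.3) with $A=12$. The first $J$ cycles use $O\big(m^2(J+\log(1+\bar\Delta/e_1))\big)$ evaluations.*

*Proof.* Let $e_j$ be the value of $\Lambda$ at the start of cycle $j$. Every success lowers $F$ by at least $e_j/m^2$, so the search terminates. At a failure, convexity gives

$$g_{k+1}^T(\tilde y-y)\ge F(\tilde y)-F(y)>-\Lambda/m^2,$$

which implies (2.3).

A success raises $\Lambda$ by no more than it lowers $F$. Also $F(y)\ge f(y)\ge f(z_{j+1})$. Hence $\Lambda\le s_j$ throughout the cycle, and $e_{j+1}\le s_j/8$.

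The steplengths of the successful trials sum to $2/\Gamma$ times the increase of $\Lambda$, which is at most $2s_j/\Gamma$. There are at most $m^2$ failed trials, so their steplengths also sum to at most $2s_j/\Gamma$. In the differences $x_{k+1}-x_k$, each successful step occurs once and each failed step at most twice. Lemma 2.2 therefore gives $\ell_j\le12ms_j/\Gamma$.

At a failure we have $\|\tilde y-y\|_{B_{k+1}}\le4s_j/(m\Gamma)\le s_j/\Gamma$. Condition (3.3) then follows from $F(\tilde y)\le F(y)+g_{k+1}^T(\tilde y-y)$ and $F(y)\le f(z_j)$.

Finally, $\Lambda$ never exceeds $e_1+\bar\Delta$. The number $p$ of successes in $J$ cycles thus satisfies $(1+m^{-2})^p\le8^J(1+\bar\Delta/e_1)$. Each cycle makes at most $m^2+1$ other evaluations, and the stated bound follows. $\square$

**Corollary 3.5** *Let $f$ be finite and convex with bounded level sets. Run Algorithm 3.1 with $\nu=0$, $K=64$ and the null step search. With $m$ chosen as in the proof, an $\varepsilon$-minimizer is found within the following numbers of evaluations:*

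*(a) $O(n^2\Theta)$, with no further assumption;*

*(b) $O((1+r^2+L/\mu)\Theta)$, if (1.4) holds and (1.5) holds on $\mathcal L(\bar\Delta)$;*

*(c) $O((1+r^2+L\bar E^2/\varepsilon)\Theta)$, if (1.4) holds.*

*Here $\bar E$ is the diameter of $\mathcal L(\bar\Delta)$ in (a) and (c), and $\bar E=\sqrt{8\bar\Delta/\mu}$ in (b). The implied constants are absolute. With the Wolfe-type search, the same bounds divided by $\delta$ hold for the number of iterations.*

*Proof.* For (a), take $V=R^n$, $\chi=0$ and $E\equiv\bar E$. For (b), take $E(\Delta)=\sqrt{8\Delta/\mu}$ and $\chi=4\sqrt{L/\mu}$. For (c), take $E\equiv\bar E$ and $\chi=\bar E\sqrt{2L/\varepsilon}$. In the last two cases, Assumption 3.2(ii) follows from (1.4) and

$$\sqrt{\Delta(f(x)-f^*)}\le\max\{\Delta,f(x)-f^*\}.$$

Let $m\ge4$ be the least integer satisfying (3.5), and apply Theorem 3.3 and Lemma 3.4. $\square$

In (a) and (b) the choice of $m$ does not depend on $\varepsilon$, so the best function value converges $R$-linearly. In (a) one may always take $m=666n$. The next result keeps a linear rate without convexity.

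**Corollary 3.6** *Let $f+\frac\nu4\|\cdot\|^2$ be finite and convex for some $\nu>0$, and let (1.4) hold, possibly with $r=n$ and $L=0$. Suppose that on $\mathcal L(\bar\Delta)$ we have (1.5) and*

$$(3.15)\quad \|g\|^2\ge2\mu(f(x)-f^*)\quad\text{for all }g\in\partial f(x).$$

*Put $\kappa=2+\nu/\mu$. For suitable $K$ and $m$, independent of $\varepsilon$, Algorithm 3.1 with the null step search finds an $\varepsilon$-minimizer within*

$$O\big(\kappa\,(r^2\log^2\kappa+\kappa^2L/\mu+\kappa^3)\,\Theta\big)$$

*evaluations.*

*Proof.* Take $E$ and $\chi$ as in Corollary 3.5(b), and $\xi=4\nu/\mu$. Given $z\in\mathcal L(\bar\Delta)$, let $u$ minimize $F_z$, and put $a=f(z)-F_z(u)$ and $b=\nu\|z-u\|^2$. Since $F_z$ is strongly convex with modulus $\nu/2$, we have $a\ge b/4$. Since $u\in\mathcal L(\bar\Delta)$ and $\nu(z-u)\in\partial f(u)$, (3.15) gives $f(u)-f^*\le\nu b/(2\mu)$. Hence

$$f(z)-f^*=a+b/2+f(u)-f^*\le(3+2\nu/\mu)\,a .$$

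Assumption 3.2 therefore holds with $\theta=1/(2\kappa)$. Condition (3.5) is met with $K=O(\kappa^2)$ and $m=O(r\log\kappa+\kappa\sqrt{L/\mu}+\kappa^{3/2})$. The bound follows from Theorem 3.3 and Lemma 3.4. $\square$

## 4. Property as a restart procedure for optimization methods

Step 4 of Algorithm 3.1 asks only that $f$ should not increase. This is enough because the proof of Theorem 3.3 controls the metric on the entire level set. Any descent method may therefore run between two cycles, and the bound on the number of cycles is unaffected.

For example, let $f$ be differentiable, and use the Wolfe-type search with $\nu=0$. Precede each cycle by $n$ iterations of the original Dai–Yuan method, started along the negative gradient. The combined method keeps the iteration bound of Corollary 3.5(a) for convex $f$. With exact line searches it terminates within $n$ steps on strictly convex quadratics. If $f$ is nonconvex, with a Lipschitz gradient and bounded level sets, each Wolfe step along $-g$ lowers $f$ by at least a fixed multiple of $\|g\|^2$. The combined method then satisfies $\liminf\|g_k\|=0$.

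The same freedom lets copies of Algorithm 3.1 restart one another, in the spirit of [14]. For $i=2,3,\dots$, let copy $i$ use $m=2^i$, $K=64$, $\nu=0$ and the null step search. Each copy keeps its own $B$, $\Gamma$ and $\Lambda$, with common initial values. Give the $j$-th cycle of copy $i$ the label $j\,i^24^i$. Execute the cycles in order of their labels, starting each from the best point found so far. No constant of the problem is used.

**Theorem 4.1** *In any of the cases of Corollary 3.5, let $m_*\ge4$ be the least power of two satisfying (3.5), and let $\Theta$ be given by (3.4) with $m=m_*$. The procedure just described finds an $\varepsilon$-minimizer within*

$$(4.1)\quad O\big(m_*^2\,(\log m_*)^2\,\log(2+\bar\Delta/e_1)\,\Theta\big)$$

*evaluations. In particular, $m_*^2=O(n^2)$ in case (a), and $m_*^2=O(1+r^2+L/\mu)$ in case (b).*

*Proof.* Write $m_*=2^{i_*}$. For copy $i_*$, the work of the other copies is an admissible choice in Step 4. By Theorem 3.3, the accuracy $\varepsilon$ is reached once this copy has completed $J=O(\Theta)$ cycles.

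Put $X=Ji_*^24^{i_*}$. By that time, copy $i$ has run $J_i\le X/(i^24^i)$ cycles. If $J_i\ge1$, Lemma 3.4 bounds its evaluations by $O(4^iJ_i\log(2+\bar\Delta/e_1))$. Since $\sum_i4^iJ_i\le X\sum_{i\ge2}i^{-2}\le X$, we obtain (4.1). $\square$

For the functions of Corollary 3.6, let copy $i\ge6$ use $\nu=i$ and $K=m=2^i$. Then $\xi$ and $1/\theta$ grow only linearly with $i$. Hence the hypotheses of Theorem 3.3 hold for some fixed $i$, independently of $\varepsilon$. The same argument gives $O(\log(1/\varepsilon))$ evaluations as $\varepsilon\to0$, with a constant depending on $f$ and the initial data.

## 5. Conclusions

The identity behind the self-adjusting property of the Dai–Yuan method also controls a variable metric. With clipping and restarts, it leads to a method that converges linearly on every convex function with bounded level sets. Under (1.4) and quadratic growth, the rate is governed by $r$ and $L/\mu$. It does not depend on the number of variables or on the structure of the kinks. A linear rate persists for weakly convex functions that also satisfy (3.15).

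These results concern the modified method, and we make no corresponding claim for the original one. The constants in (3.5) are large, and we report no numerical experiments. Some dependence on $r$ is unavoidable by the lower bounds in [13], but we do not claim that (1.6) is optimal. For $r=n$ it matches the ellipsoid method and falls short of the best cutting plane methods. For $r=0$ it matches the gradient method and falls short of accelerated methods. We do not know whether the factor $r+\sqrt{L/\mu}$ of the quadratic case can be attained, up to logarithms, for all convex functions satisfying (1.4) and (1.5).
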